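# A Short Proof of Strategy-Based Warm Starting for Regret Minimization in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) is a standard way to approximate Nash equilibria in two-player zero-sum games of imperfect information. Brown and Sandholm (2016) showed that CFR can be started from any strategy profile, with suitably chosen regrets, and keep the guarantee it would have had after $T$ ordinary iterations. We give a short, self-contained proof of their theorem, with the same hypotheses and the same bound.

Earlier proofs pass from local regrets to the whole game through a recursion over information sets. We instead put one number on each node of the game tree and evaluate one sum in two ways. The same sum shows that the warm start is lossless.

## Introduction

In an imperfect-information game, players must act without seeing everything that has happened. Large two-player zero-sum games of this kind are commonly solved with *Counterfactual Regret Minimization (CFR)* (Zinkevich et al. 2007). Long runs are expensive, so it is valuable to be able to start from a good strategy when one is available.

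Brown and Sandholm (2016) showed how. Their method assigns a *substitute value* to each information set and initializes the regrets from those values. Their main result, Theorem 2 of their paper, says that under two constraints the initialization is worth $T$ iterations. Its proof uses two auxiliary lemmas and an induction on the levels of information sets.

The simplest later treatment we know is by Liu, Li, and Togelius (2020). From a recursion over successor information sets, they derive two identities that express a payoff difference as a weighted sum of local regrets, one for true values and one for substitute values. They then combine these with a local regret bound quoted from Brown and Sandholm. Decomposing regret over the tree of information sets is also the usual way to analyze CFR without a warm start (Farina, Kroer, and Sandholm 2019; Li and Huang 2026).

Our proof does not need that tree. We merge the substitute values and the values from all iterations into one function on histories, and sum its increments over the part of the game tree that a best response allows. Every interior value cancels, so it does not matter whether it came from real play or was chosen by hand.

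Telescoping of values is an old idea. It underlies reward shaping (Ng, Harada, and Russell 1999) and the performance difference lemma (Kakade and Langford 2002), and Tian, Gong, and Jiang (2020) decompose the payoff difference of two strategy profiles over histories. Our bound at a single information set is the standard potential argument (Blackwell 1956; Hart and Mas-Colell 2000), which we give in full. The contribution here is the shorter derivation.

We first fix notation, then describe the warm start and prove the theorem. We finish with losslessness and a comparison with the earlier proofs.

## Background and Notation

We consider a finite two-player extensive-form game with histories $H$, root $\emptyset$, terminal histories $Z$, and payoffs $u_1=-u_2$. At each nonterminal history $h$, a player or chance picks an action $a$, leading to the child $h\cdot a$. The histories where player $i$ moves are partitioned into information sets $I\in\mathcal I_i$, with action sets $A(I)$. We write $\Delta(I)$ for the largest minus the smallest payoff to $i$ at terminal histories below $I$, and $x_+=\max\{x,0\}$.

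A strategy $\sigma_i$ plays $a$ at $I$ with probability $\sigma_i(I,a)$. Under a profile $\sigma$, the probability of reaching $z$ from $h$ is $\pi^\sigma(h,z)$. The probability of reaching $h$ from the root factors as $\pi_i^\sigma(h)\pi_{-i}^\sigma(h)$, where the first factor collects the moves of $i$ and the second those of the opponent and chance. Let $\pi^\sigma_{-i}(I)=\sum_{h\in I}\pi^\sigma_{-i}(h)$. A profile is an *$\epsilon$-equilibrium* if neither player gains more than $\epsilon$ by deviating.

A *pure* strategy $s$ of player $i$ picks one action $s(I)$ at each $I\in\mathcal I_i$. Let $H_s$ be the tree that remains after cutting off every move of $i$ that $s$ does not pick.

The game has *perfect recall*: all histories in $I\in\mathcal I_i$ share the same sequence of earlier information sets and actions of $i$. In particular, they share one value $\pi_i^\sigma(I)$ of $\pi_i^\sigma$, and no play meets $I$ twice. This has three standard consequences.

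- Each $I\in\mathcal I_i$ is contained in $H_s$ or disjoint from it. We write $\mathcal I_s$ for those contained in it.
- We have $\pi_{-i}^\sigma(I)\le1$, because this is the probability of meeting $I$ when $i$ plays a pure $s$ with $I\in\mathcal I_s$.
- Expected payoff is affine in each $\sigma_i(I,\cdot)$ separately, so a pure best response always exists.

The *average* $\bar\sigma$ of profiles $\sigma^t$, with weights $\lambda_t\ge0$ summing to 1, is

$$\bar\sigma_j(I,a)=\frac{\sum_t\lambda_t\,\pi_j^{\sigma^t}(I)\,\sigma_j^t(I,a)}{\sum_t\lambda_t\,\pi_j^{\sigma^t}(I)},$$

with arbitrary play where the denominator is zero. Along player $j$'s moves on a path, the first denominator is 1 and each numerator is the next denominator. Hence $\pi_j^{\bar\sigma}(h)=\sum_t\lambda_t\pi_j^{\sigma^t}(h)$, with both sides zero once a numerator vanishes. Taking $j$ to be the opponent of $i$ and multiplying by the chance probabilities gives

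$$\pi_{-i}^{\bar\sigma}(h)=\sum_t\lambda_t\,\pi_{-i}^{\sigma^t}(h).\tag{1}$$

### Counterfactual Regret Minimization (CFR)

The *counterfactual value* to player $i$ of any history $h$ is

$$v_i^\sigma(h)=\pi_{-i}^\sigma(h)\sum_{z\in Z}\pi^\sigma(h,z)\,u_i(z).\tag{2}$$

The probability of a move by the opponent or chance is already included in $\pi^\sigma_{-i}(h\cdot a)$, so

$$v_i^\sigma(h)=\sum_a v_i^\sigma(h\cdot a)\quad\text{if the opponent or chance moves at }h.\tag{3}$$

If $\sigma^t$ is played on iteration $t$, the *instantaneous regret* at $I\in\mathcal I_i$ is

$$r^t(I,a)=\sum_{h\in I}\big(v_i^{\sigma^t}(h\cdot a)-v_i^{\sigma^t}(h)\big).$$

Each summand is $\pi_{-i}^{\sigma^t}(h)$ times the change in expected payoff on taking $a$ at $h$. That change has mean zero under $\sigma_i^t(I,\cdot)$ and magnitude at most $\Delta(I)$. Thus

$$\sum_a\sigma_i^t(I,a)\,r^t(I,a)=0,\qquad |r^t(I,a)|\le\pi_{-i}^{\sigma^t}(I)\,\Delta(I).\tag{4}$$

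CFR accumulates these regrets and plays by *regret matching*. That is, $\sigma_i^t(I,\cdot)$ is proportional to the positive parts of the regrets accumulated at $I$ before iteration $t$, and is uniform if none is positive.

## Warm-Starting Algorithm

For intuition, suppose player $i$ moves only once. Then an action's regret is its total payoff minus a baseline. When we add the two players' regrets, the baselines can be dropped as long as their sum is not positive. A deeper game has a baseline at every decision, but each later baseline also counts toward the value of the move leading to it. It is added once and subtracted once, so only the root's baseline remains.

We now describe the method of Brown and Sandholm (2016). Its inputs are a profile $\sigma$, a number $T>0$, and a real number $u'^\sigma(I)$ for each information set. Player $i$'s *substitute values* are

$$v_i'^\sigma(h)=\begin{cases}\pi_{-i}^\sigma(h)\,u'^\sigma(I)&\text{if }h\in I\in\mathcal I_i,\\ \pi_{-i}^\sigma(h)\,u_i(h)&\text{if }h\in Z,\\ \sum_a v_i'^\sigma(h\cdot a)&\text{otherwise.}\end{cases}\tag{5}$$

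For $I\in\mathcal I_i$, set

$$v'^\sigma(I)=\sum_{h\in I}v_i'^\sigma(h),\qquad v'^\sigma(I,a)=\sum_{h\in I}v_i'^\sigma(h\cdot a),\qquad v_i'^\sigma=v_i'^\sigma(\emptyset).$$

The last case of (5) adds up the values at the earliest descendants where $i$ moves or the game ends. These definitions therefore agree with equations (14) and (15) of their paper.

The *substitute regret* after $t\ge0$ further iterations is

$$R^t(I,a)=T\big(v'^\sigma(I,a)-v'^\sigma(I)\big)+\sum_{k=1}^t r^k(I,a),\tag{6}$$

and iteration $t\ge1$ applies regret matching to $R^{t-1}$. After $T'$ iterations, the output is the average $\hat\sigma$ of $\sigma,\sigma^1,\dots,\sigma^{T'}$ with weights proportional to $T,1,\dots,1$. In their notation, $R^t$ is $R'^{T,t}$ and $\hat\sigma$ is $\sigma'^{T,T'}$.

**Theorem 1** (Brown and Sandholm 2016, Theorem 2). *Suppose that $v_1'^\sigma+v_2'^\sigma\le0$ and that, for both players $i$ and all $I\in\mathcal I_i$,*

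$$\sum_{a\in A(I)}\big(v'^\sigma(I,a)-v'^\sigma(I)\big)_+^2\le\frac{\pi_{-i}^\sigma(I)\,\Delta(I)^2\,|A(I)|}{T}.\tag{7}$$

*Then for every $T'\ge0$ the output $\hat\sigma$ is an $(\epsilon_1+\epsilon_2)$-equilibrium, where*

$$\epsilon_i=\frac{\sum_{I\in\mathcal I_i}\sqrt{\pi_{-i}^{\hat\sigma}(I)}\;\Delta(I)\sqrt{|A(I)|}}{\sqrt{T+T'}}.$$

*Proof.* Let $N=T+T'$ and fix a player $i$.

*Step 1: one information set.* For $I\in\mathcal I_i$, let $\Phi^t=\sum_a R^t(I,a)_+^2$. Since $(x+y)_+^2\le(x_++y)^2$,

$$\Phi^t\le\Phi^{t-1}+2\sum_a R^{t-1}(I,a)_+\,r^t(I,a)+\sum_a r^t(I,a)^2.$$

The vector $R^{t-1}(I,\cdot)_+$ is a multiple of $\sigma_i^t(I,\cdot)$, so the middle term is zero by (4). The last term is at most $\pi_{-i}^{\sigma^t}(I)\Delta(I)^2|A(I)|$, by (4) and $\pi_{-i}^{\sigma^t}(I)\le1$. Condition (7) says that $\Phi^0\le T\pi_{-i}^\sigma(I)\Delta(I)^2|A(I)|$. Summing over $t$ and using (1),

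$$\sum_a R^{T'}(I,a)_+^2\le N\,\pi_{-i}^{\hat\sigma}(I)\,\Delta(I)^2\,|A(I)|.\tag{8}$$

*Step 2: the whole tree.* Label every history with

$$W(h)=T\,v_i'^\sigma(h)+\sum_{t=1}^{T'}v_i^{\sigma^t}(h).$$

Fix a pure strategy $s$ of player $i$. At each nonterminal $h\in H_s$, take the total label of its children in $H_s$ minus its own label. We add these differences in two ways.

First, every interior label is added once and subtracted once, leaving the leaves minus the root. Second, the difference is zero where the opponent or chance moves, by (3) and (5). The remaining histories form the sets $I\in\mathcal I_s$, and by (6) the differences over such a set add up to $R^{T'}(I,s(I))$. Therefore

$$\sum_{z\in Z\cap H_s}W(z)-W(\emptyset)=\sum_{I\in\mathcal I_s}R^{T'}(I,s(I)).$$

By (1), $W(z)=N\pi_{-i}^{\hat\sigma}(z)u_i(z)$, so this reads

$$N\,u_i(s,\hat\sigma_{-i})-T\,v_i'^\sigma-\sum_{t=1}^{T'}u_i(\sigma^t)=\sum_{I\in\mathcal I_s}R^{T'}(I,s(I)).\tag{9}$$

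By (8), the right side is at most $N\epsilon_i$. Apply this to a pure best response $s_i$ of each player and add. The terms $u_i(\sigma^t)$ cancel and $v_1'^\sigma+v_2'^\sigma\le0$, so

$$u_1(s_1,\hat\sigma_2)+u_2(\hat\sigma_1,s_2)\le\epsilon_1+\epsilon_2.$$

Since $u_1(\hat\sigma)+u_2(\hat\sigma)=0$, the left side is the sum of the two players' best gains from deviating. Both gains are nonnegative, so each is at most $\epsilon_1+\epsilon_2$. □

Neither (8) nor (9) uses the constraint $v_1'^\sigma+v_2'^\sigma\le0$. Both also hold for ordinary CFR, by the same argument with $T=0$ and $\Phi^0=0$.

## Choosing Substitute Counterfactual Values

Brown and Sandholm also show that the warm start is lossless: the average of $T$ iterations of CFR can be warm started to $T$, even with the lowest substitute values that (7) allows. The lowest choice of $v'^\sigma(I)$ gives equality in (7) and satisfies $v'^\sigma(I)\le\max_a v'^\sigma(I,a)$. The second condition follows from the first unless the right side of (7) is zero.

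**Corollary 1** (Brown and Sandholm 2016). *Let $\sigma$ be the average of $T$ iterations of ordinary CFR. Suppose that at every information set, (7) holds with equality and $v'^\sigma(I)\le\max_a v'^\sigma(I,a)$. Then $v_1'^\sigma+v_2'^\sigma\le0$, so the conclusion of Theorem 1 holds.*

The appendix proves this by applying (9) twice to one pure strategy.

## Comparison with Earlier Proofs

All three proofs rest on the local bound (8). They differ in what they need to get from there to the whole game.

| | Brown and Sandholm (2016) | Liu, Li, and Togelius (2020) | This paper |
|---|---|---|---|
| Local bound | their Lemma 2 | quoted | Step 1 |
| Passage to the whole game | induction on levels, their (18)–(28) | a value recursion, two identities, and a decomposition combining them | one sum, evaluated in two ways |
| Successor relation on information sets | used | used | not used |
| Further notions of regret | full counterfactual regret and whole-game regret | total regret | none |
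| Dummy decision added at the root | used | used | not used |

As a statement, (9) is not new: it follows by adding weighted copies of Lemmas 2 and 3 of Liu, Li, and Togelius. The saving is that Step 2 obtains it directly from the definitions, without either lemma or the recursion behind them.

## Conclusions and Future Research

We proved the warm-starting theorem from the regret-matching potential and one cancellation on the game tree. The cancellation places no condition on the labels at a player's own decisions, which explains why substitute values may be chosen so freely. Each of the two constraints is used once: (7) starts the potential, and $v_1'^\sigma+v_2'^\sigma\le0$ disposes of the root.

Step 2 does not depend on how the iterates are chosen. Extending the warm start to another local regret minimizer, with the same averaging, therefore requires only a replacement for Step 1.

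## Appendix

### Proof of Corollary 1

*Proof.* Let the original run have profiles $\tau^1,\dots,\tau^T$ and final regrets $Q(I,a)$. By (8) for that run, and equality in (7),

$$\sum_a Q(I,a)_+^2\le\sum_a R^0(I,a)_+^2.$$

Hence every $I$ has an action with $Q(I,a)\le R^0(I,a)$. Otherwise $Q(I,a)>R^0(I,a)$ for all $a$, and since $\max_aR^0(I,a)\ge0$, the left side would be strictly larger.

Let $s$ pick such an action at every $I\in\mathcal I_i$. Apply (9) to the warm start with $T'=0$, and then to the original run:

$$T\,v_i'^\sigma+\sum_{I\in\mathcal I_s}R^0(I,s(I))\;=\;T\,u_i(s,\sigma_{-i})\;=\;\sum_{t=1}^Tu_i(\tau^t)+\sum_{I\in\mathcal I_s}Q(I,s(I)).$$

By the choice of $s$, we get $Tv_i'^\sigma\le\sum_t u_i(\tau^t)$. Adding over the two players gives $v_1'^\sigma+v_2'^\sigma\le0$. □
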